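# The Exact Coverage Error of Quantile Inference by Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference by mixture of experts (MOE) combines several predictors with weights that minimize a sample variance. For quantiles the mixture enters through a smoothed indicator, and the available bound on the coverage error is of order $n^{-1/6}\log n$. We determine the actual error. For any fixed number of experts, the studentized statistic has an Edgeworth-type expansion in powers of $n^{-1/6}$, with coefficients given by a Gaussian process at the maximizer of a cube-root limit problem. One-sided coverage is off by order $n^{-1/6}$ and two-sided coverage by order $n^{-1/3}$. For a weighted average of two experts at small bandwidths, we express both coefficients through Chernoff's distribution and show that the two-sided set undercovers unless one explicit integral vanishes. Cross-fitting does not improve the two-sided order, and its coverage deficit grows at least as the square root of the number of folds. A cyclic three-fold scheme removes both terms and retains the oracle variance.

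*Keywords:* Prediction-powered Inference, Cube-root Asymptotics, Edgeworth Expansion, Cross-fitting.

## 1 Introduction

Prediction-powered inference (PPI; Angelopoulos et al., 2023a,b) uses a predictor and $N$ unlabelled observations to sharpen inference from $n$ labelled ones. Predictions stand in for the missing responses, and the labelled sample corrects the resulting bias. When several predictors $\mathbf f=(f_1,\dots,f_K)^\top$ are available, Gu, Kong and Xia (2026) propose to use the mixture $\mathbf f^\top\beta$ whose weights minimize the estimated variance of the PPI estimating function.

For means and regression coefficients, they bound the coverage error by $n^{-1/2}$ up to logarithms. Quantiles are the exception. There the mixture enters the estimating function through $\mathbb I\{\mathbf f^\top\beta\le\theta\}$, which they smooth at a bandwidth $h$. Their bound is of order $\sqrt n\,h^2+\log n/(\sqrt n\,h)$, and equals $n^{-1/6}\log n$ at their recommended $h=n^{-1/3}$. This leads to two questions. *Does mixing experts inside an indicator really cost $n^{-1/6}$ in coverage? If it does, what feature of the experts is responsible, and is the cost avoided by fitting the weights out of sample?*

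We answer both with a second-order expansion (Theorem 1). The order $n^{-1/6}$ is real for one-sided inference, whereas the two-sided error is of order $n^{-1/3}$. These orders persist as $h$ decreases to $n^{-1/2}$, where the earlier bound no longer tends to zero. At small bandwidths the error is governed by one function $\psi_1$, which records how the label varies with the experts' disagreement on the oracle decision boundary. For two averaged experts we evaluate the constants (Theorem 2). For any number of experts, $V$-fold cross-fitting undercovers at order $n^{-1/3}$ exactly when $\psi_1\not\equiv0$, and then with a constant of order at least $\sqrt V$ (Theorem 3).

Other recent work combines several predictors linearly (Cowen-Breen et al., 2026), analyses the finite-sample cost of a fitted linear weight (Mani et al., 2025), or treats smoothed prediction-powered quantile regression (Takeishi, Ding and He, 2026; Yu, Shan and Wang, 2026). Weights inside an indicator behave differently from linear ones, because they obey the cube-root asymptotics of Chernoff (1964) and Kim and Pollard (1990). That literature, including Cattaneo, Jansson and Nagasawa (2020), studies the law of the cube-root estimator itself. We need its second-order effect on a root-$n$ statistic computed from the same data. The classical smooth-function expansions (Hall, 1992) do not apply, although the cancellation of the leading term in two-sided coverage is familiar from them. For cross-fitting (Chernozhukov et al., 2018), Velez (2024) shows that more folds improve second-order bias and mean squared error when the first step has a linear expansion. Fava (2026) treats nonregular problems in which dependence between folds matters at first order. Here the dependence is negligible at first order, and the first step has no linear expansion.

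Section 2 gives the expansion, Section 3 evaluates it, and Section 4 discusses its scope. The Appendix contains the proofs.

## 2 Second-order Theory for MOE-powered Quantile Inference

### 2.1 Confidence sets and fitting schemes

We observe $n$ independent copies of $(\mathbf f,Y)$, where $\mathbf f=\mathbf f(X)\in\mathbb R^K$, and independently $N\ge n$ copies of $\mathbf f$. The target $\theta_*$ is the $q$-quantile of $Y$. Put $S_h(s)=(1+e^{-s/h})^{-1}$ and $S_0(s)=\mathbb I\{s\ge0\}$. The weights range over a compact set $\mathcal B\subset\mathbb R^K$.

Divide the labelled sample into a fixed number $V$ of equal folds, with empirical measures $P_1,\dots,P_V$. Let $\tilde P$ be the unlabelled empirical measure. For each $\theta$, the weight $\hat\beta_j$ used on fold $j$ minimizes the sample variance of $S_h(\theta-Y)-S_h(\theta-\mathbf f^\top\beta)$ on a set $\mathcal I_j$ of folds. We consider three schemes:

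1. *In-sample:* $V=1$ and $\mathcal I_1=\{1\}$.
2. *Cross-fitted:* $V\ge2$ and $\mathcal I_j=\{i:i\ne j\}$.
3. *Cyclic:* $V=3$ and $\mathcal I_j=\{j+1\}$, with indices modulo $3$.

Define
$$
\hat m(\theta)=\frac1V\sum_{j=1}^V\Big[P_j\big\{S_h(\theta-Y)-S_h(\theta-\mathbf f^\top\hat\beta_j)\big\}+\tilde P\,S_h(\theta-\mathbf f^\top\hat\beta_j)\Big]-q .
$$
Let $\hat Q$ be the average over $j$ of the $P_j$-variance of the term in braces. Let $\tilde Q$ be the $\tilde P$-variance of $V^{-1}\sum_jS_h(\theta-\mathbf f^\top\hat\beta_j)$. With $z=\Phi^{-1}(1-\alpha/2)$, set
$$
T_n(\theta)=\frac{\hat m(\theta)}{(\hat Q/n+\tilde Q/N)^{1/2}},\qquad \mathcal C_\alpha=\{\theta:|T_n(\theta)|\le z\}.
$$
The in-sample set is that of Gu, Kong and Xia (2026, Theorem 6), without the computational grid. Their Algorithm 3 omits $\tilde Q/N$.

### 2.2 The oracle MOE and its local limit

Write $Q_h(\beta)=\mathrm{Var}\{S_h(\theta_*-Y)-S_h(\theta_*-\mathbf f^\top\beta)\}$ for $h\ge0$.

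**Assumption 1.**

(B1) $(\mathbf f,Y)$ has a density $p(x,y)$ that vanishes for $\|x\|>C_0$ and is $C^3$ in $x$. Its $x$-derivatives of orders $0$ to $3$ are bounded by an integrable function of $y$. The distribution function $F_Y$ is twice differentiable at $\theta_*$.

(B2) $Q_0$ has a unique minimizer $\beta_*\ne0$ on $\mathcal B$, lying in the interior of $\mathcal B$ relative to its affine hull $\beta_*+\mathbb T$, where $\dim\mathbb T\ge1$. The Hessian $\mathbf H$ of $Q_0$ at $\beta_*$ is positive definite on $\mathbb T$. Either $\theta_*\neq0$ or $0\notin\beta_*+\mathbb T$.

(B3) The functions $p_1(x)=\int_{y\le\theta_*}p(x,y)\,dy$ and $p_0(x)=\int_{y>\theta_*}p(x,y)\,dy$ are both positive at some point of the boundary $\Pi=\{u:u^\top\beta_*=\theta_*\}$.

This allows unconstrained weights as well as weights that sum to one.

**Remark 1.** Condition (A2) of Gu, Kong and Xia (2026) requires $\nabla^2Q_h\succeq(c_0/h)\mathbf I$ on a ball. Since $0\le Q_h\le1$, this cannot hold as $h\to0$ with $c_0$ and the radius fixed. We use the bounded curvature in (B2) instead. The weights then converge at rate $n^{-1/3}$, rather than at the nearly parametric rate of their Lemma 3.

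Throughout, the bandwidth satisfies
$$
h\ge n^{-1/2}\qquad\text{and}\qquad n^{1/3}h\to c\in[0,\infty). \tag{1}
$$
In the limit, an observation near the boundary is described by its location $u\in\Pi$, its rescaled distance $r\in\mathbb R$, and its label $a=\mathbb I\{Y\le\theta_*\}$. Give $\Pi\times\mathbb R\times\{0,1\}$ the measure $\omega=p_a(u)\,du\,dr/\|\beta_*\|$, where $du$ is a unit point mass if $K=1$. Let $\pi_*=\mathbb P(\mathbf f^\top\beta_*\le\theta_*)$ and $m=q-\pi_*$. For $t\in\mathbb T$, put
$$
D_t=a-S_c(-r-u^\top t)-m,\qquad e_t=D_t-D_0,\qquad k_t=D_0^2-D_t^2 .
$$
Thus $e_t$ is the change in the rectifier and $k_t$ the gain in the fitting criterion. For independent Gaussian white noises $\xi_1,\dots,\xi_V$ on $L^2(\omega)$, define
$$
\tau_j=\arg\max_{t\in\mathbb T}\Big\{\frac{\sqrt V}{|\mathcal I_j|}\sum_{i\in\mathcal I_j}\xi_i(k_t)-\frac12t^\top\mathbf Ht\Big\},
$$
$$
\bar U=\frac1{\sqrt V}\sum_j\xi_j(e_{\tau_j}),\qquad \bar J^R=\frac1{\sqrt V}\sum_j\xi_j\big(D_0\mathbb I\{|r|\le R^2\}\big).
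$$
The expansion involves three constants:
$$
\mu=\frac{\pi^2}{6}c^2F_Y''(\theta_*),\qquad b=\mathbb E\bar U,\qquad \kappa=\mathbb E\bar U^2+2\lim_{R\to\infty}\mathbb E[\bar U\bar J^R]. \tag{2}
$$
They are the smoothing bias, the bias due to fitting, and the change in the second moment due to fitting. Lemma 5 shows that they are well defined.

### 2.3 The coverage expansion

Let $\sigma_+^2=Q_0(\beta_*)+(n/N)\pi_*(1-\pi_*)$ be the oracle variance and $\phi$ the standard normal density.

**Theorem 1 (coverage expansion).** *Under Assumption 1 and (1), each scheme has a deterministic sequence $\bar b_n\to\mu+b$ such that, for every fixed $x$,*
$$
\mathbb P\big(T_n(\theta_*)\le x\big)=\Phi(x)-\phi(x)\Big\{\frac{\bar b_n}{\sigma_+n^{1/6}}+\frac{x(\mu^2+2\mu b+\kappa)}{2\sigma_+^2n^{1/3}}\Big\}+o(n^{-1/3}). \tag{3}
$$
*Moreover,*
$$
\mathbb P(\theta_*\in\mathcal C_\alpha)=1-\alpha-\frac{z\phi(z)}{\sigma_+^2}\,(\mu^2+2\mu b+\kappa)\,n^{-1/3}+o(n^{-1/3}). \tag{4}
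$$
*If $N\ge n^{3/2}$, both statements also hold with $\tilde Q/N$ omitted from $T_n$.*

The main difficulty is that a sample variance is centred at a sample mean. The Gaussian part of $T_n$ therefore tilts the fitting criterion by order $n^{-1/6}$, and the fitted weight can respond with a jump. A bound on the size of this feedback is of the same order as the term sought in (4). We show that it cancels, using a stability inequality for empirical maximizers (Lemma 3) and a coupling that turns the tilt into a translation (Lemma 4).

## 3 Applications

### 3.1 The recommended bandwidth

Take the in-sample scheme with $h=n^{-1/3}$. The constants $b$ and $\kappa$ depend only on the law of $(\mathbf f,\mathbb I\{Y\le\theta_*\})$. Given that law, $\mu+b$ vanishes for one value of $F_Y''(\theta_*)$, and $\mu^2+2\mu b+\kappa$ for at most two. Outside these values, the one-sided and two-sided errors have exact orders $n^{-1/6}$ and $n^{-1/3}$, for every $K$.

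### 3.2 A weighted average of two experts

When $c=0$, the smoothing bias disappears and only the cost of fitting remains. Put $w=w_a=1+2m-2a$ and
$$
\psi_l(t)=\frac1{\|\beta_*\|}\sum_{a=0}^1\int_\Pi w_a^l\,|u^\top t|\,p_a(u)\,du,\qquad l=0,1,2.
$$
Let $\mathbb B$ be a standard two-sided Brownian motion. The variable $\tau_0=\arg\max_s\{\mathbb B(s)-s^2\}$ has Chernoff's distribution, with $\mathbb E\tau_0^2=0.26355\ldots$ (Groeneboom and Wellner, 2001).

**Theorem 2 (one fitted weight).** *Under Assumption 1 and (1) with $c=0$, consider the in-sample scheme with $\mathbb T$ spanned by one vector $v$. Set*
$$
\Lambda=\psi_1(v)\Big(\frac{2}{\psi_2(v)\,v^\top\mathbf Hv}\Big)^{1/3}.
$$
*Then*
$$
b=4\,\mathbb E\tau_0^2\cdot\Lambda,\qquad \kappa=\kappa_0\Lambda^2,\qquad \kappa_0:=\mathbb E\,\mathbb B(\tau_0)^2-\tfrac53\mathbb E|\tau_0|>\tfrac14 .
$$
*In particular, $\mathcal C_\alpha$ undercovers at exact order $n^{-1/3}$ if and only if $\psi_1(v)\ne0$.*

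For the average $\beta f_1+(1-\beta)f_2$, take $v=(1,-1)$. Then $\psi_1(v)$ is a positive multiple of
$$
\mathbb E\Big[\big(\tfrac12+m-\mathbb I\{Y\le\theta_*\}\big)\,|f_1-f_2|\ \Big|\ \mathbf f^\top\beta_*=\theta_*\Big].
$$
Optimality of $\beta_*$ says that this expression vanishes when $|f_1-f_2|$ is replaced by $f_1-f_2$. For a single rescaled expert, $\Pi$ is a point, the absolute value plays no role, and $b=\kappa=0$. The cost of fitting therefore first appears with two experts.

**Example.** Let $X_1,X_2$ be independent with a smooth symmetric density $g$ supported on $[-1,1]$, where $g(0)>0$. Let $f_{1,2}=X_1\pm X_2$, and let $Y$ equal $X_1+1$ plus independent standard normal noise. Take $q=\mathbb P(Y\le0)$ and the mixtures $X_1+tX_2$ with $|t|\le1$. With $\eta(s)=\Phi(-1-s)$, symmetry gives
$$
Q_0(t)-Q_0(0)=\mathbb E\int_0^{|tX_2|}\{\eta(-s)-\eta(s)\}\,g(s)\,ds .
$$
So Assumption 1 holds, and the oracle weights are equal. For $v=(1/2,-1/2)$ we have $\psi_1(v)=2g(0)\,\mathbb E|X_2|\,\{\mathbb E\eta(X_1)-\eta(0)\}$, which is positive by strict convexity of $\eta$ on $[-1,1]$. Two exchangeable experts with a common bias are enough to cause undercoverage.

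### 3.3 Weights fitted out of sample

**Theorem 3 (cross-fitting).** *Suppose that Assumption 1 and (1) hold.*

*(i) For the cross-fitted scheme with $c=0$, we have $b=0$ and $\kappa=\kappa_V\ge0$. If $\psi_1\equiv0$ on $\mathbb T$, then $\kappa_V=0$. Otherwise there is $c_1>0$, independent of $V$, such that*
$$
\kappa_V\ge c_1\sqrt V\qquad\text{for all }V\ge2 .
$$

*(ii) For the cyclic scheme, $b=\kappa=0$. If $h=n^{-1/2}$, then $\mathbb P(T_n(\theta_*)\le x)=\Phi(x)+o(n^{-1/3})$ for every $x$.*

Cross-fitting thus removes the leading one-sided error. However, when $\psi_1\not\equiv0$ and $V$ is large, its asymptotic two-sided error exceeds that of in-sample fitting. The use of three splits to reduce remainders is an established idea (Newey and Robins, 2018).

**Remark 2.** If $\mathbb T=\mathbb R^K$, then $\psi_1\equiv0$ exactly when $\mathbb P(Y\le\theta_*\mid\mathbf f=u)=\frac12+m$ at every $u\in\Pi$ of positive density. Indeed, the second derivative of $s\mapsto\psi_1(t-s\beta_*/\theta_*)$ is proportional to the image of the signed measure $\sum_aw_ap_a(u)\,du$ under $u\mapsto u^\top t$, and the Cramér–Wold theorem applies. Any variation of the label probability along the boundary therefore produces the undercoverage in (i).

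## 4 Discussions

All three schemes attain the oracle variance, so first-order theory cannot separate them. At second order they differ, and the expansion favours a small bandwidth with cyclic fitting.

The results hold for a fixed distribution and fixed $K$ and $V$. They do not cover $h\gg n^{-1/3}$, where the standardized smoothing bias already exceeds order $n^{-1/6}$ unless $F_Y''(\theta_*)=0$. For in-sample fitting, Theorem 1 identifies $\kappa$ in every dimension, but we have determined its sign only when $c=0$ and $\dim\mathbb T=1$. Letting $V$ grow with $n$ also remains open.

## A Proofs of Lemmas and Theorems

### A.1 Notation and preliminary bounds

Write $\theta=\theta_*$, $\delta=n^{-1/3}$, $\varepsilon=n^{-1/6}$, $L=\log n$ and $c_n=h/\delta\in[\varepsilon,C]$. Let $P$ be the law of $(\mathbf f,Y)$, and take $n$ large. The symbol $\lesssim$ hides constants free of $n$ and of the radii and tolerances below. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-10})$. We write $X\prec x_n$ if $|X|\le x_nL^C$ w.h.p. for some $C$. Whenever such bounds are integrated, the variables have $L^6$ norm $O(n)$, so the exceptional events are negligible.

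**Lemma 1.** *$Q_h$ has a unique minimizer $\beta_h\to\beta_*$, and $Q_h(\beta)-Q_h(\beta_h)\asymp\|\beta-\beta_h\|^2$ on $\mathcal B$. Near $\beta_*$, both $Q_h$ and $\beta\mapsto PS_h(\theta-x^\top\beta)$ have uniformly bounded derivatives up to order three, and $\nabla^2Q_h\to\nabla^2Q_0$ uniformly. Also $\sqrt n\{PS_h(\theta-y)-q\}=\varepsilon\mu_n$, where $\mu_n=c_n^2\{\pi^2F_Y''(\theta)/6+o(1)\}$.*

*Proof.* For independent standard logistic variables $\upsilon,\upsilon'$, we have $S_h(s)=\mathbb P(h\upsilon\le s)$ and $S_h(s)^2=\mathbb P(h\max(\upsilon,\upsilon')\le s)$. Every $\beta$-dependent expectation in $Q_h$ is therefore an average over $s$ of $\int\mathbb I\{x^\top\beta\le s\}g(x)\,dx$. Here $g$ is either $p_0+p_1$ or $\int S_h(\theta-y)p(\cdot,y)\,dy$, and the latter tends to $p_1$ in $C^3$.

Use $x^\top\beta-s$ as one coordinate and differentiate under the integral. This gives the derivative bounds and $C^2$ convergence near $\beta_*$. By (B2), $\mathbb P(\mathbf f^\top\beta=\theta)=0$ on $\mathcal B$, so $Q_h(\beta)$ is jointly continuous down to $h=0$. The claims about $\beta_h$ follow. Finally, expand $PS_h(\theta-y)=\mathbb EF_Y(\theta-h\upsilon)$, using $\mathbb E\upsilon=0$ and $\mathbb E\upsilon^2=\pi^2/3$. ∎

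In A.1–A.4, the symbols $D_t,e_t,k_t$ denote finite-sample versions. Put $r=(x^\top\beta_h-\theta)/\delta$ and
$$
A=S_h(\theta-y),\qquad B_t=S_{c_n}(-r-x^\top t),\qquad D_t=A-B_t-P(A-B_0),
$$
with $e_t=D_t-D_0$ and $k_t=D_0^2-D_t^2$. The index $t$ corresponds to the weight $\beta_h+\delta t$. Define
$$
d_n(t)=\frac{Q_h(\beta_h+\delta t)-Q_h(\beta_h)}{\delta^2},\qquad \varrho(t,t')=\min\Big\{\|t-t'\|^{1/2},\frac{\|t-t'\|}{\sqrt{c_n}}\Big\}.
$$
On a ball of radius $R\ge1$, we have $\|t-t'\|\lesssim\sqrt R\,\varrho(t,t')$.

Fix a large constant $R_0$. For $R_0\le R\le L$, let $\mathcal W_R=\{|r|\le R^2\}$. Let $P_{(j)}$ be the empirical measure of the folds in $\mathcal I_j$, and set
$$
U_j^R(t)=\frac{(P_j-P)(e_t\mathbb I_{\mathcal W_R})}{\delta^2},\quad W_j^R(t)=\frac{(P_{(j)}-P)(k_t\mathbb I_{\mathcal W_R})}{\delta^2},\quad J_j^R=\frac{(P_j-P)(D_0\mathbb I_{\mathcal W_R})}{\delta^2}.
$$
Let $\tau_{nj}^R(\lambda)$ be the lexicographically first maximizer of
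$$
\Gamma(t)=W_j^R(t)-d_n(t)+\lambda^\top t,\qquad\|t\|\le R.
$$
We omit $R$ when $R=L$, and $\lambda$ when $\lambda=0$.

**Lemma 2.** *Let $g_t$ be $e_t$ or $k_t$, possibly multiplied by $\mathbb I_{\mathcal W_R}$. Let $X(t)=\delta^{-2}(\hat P-P)g_t$, where $\hat P$ is the empirical measure of $\asymp n$ observations. Keep the weights in a small fixed ball about $\beta_*$, and write $\varrho=\varrho(t,t')$.*

*(a) $X(t)-X(t')$ has variance $\lesssim\varrho^2$ and summands bounded by $C\varepsilon^{3/2}\varrho$. For $X=W_j^R$ and $\|t\|,\|t'\|\le R$, the variance is also $\gtrsim\varrho^2$.*

*(b) On a ball of radius $R'\ge1$, the $1/3$-Hölder seminorm of $X$ has $L^l$ norm $\lesssim_l(R')^{1/6}$ for every $l$. W.h.p., $|X(t)-X(t')|\lesssim L\varrho+n^{-1}$ for all $t,t'$.*

*(c) Removing $\mathbb I_{\mathcal W_R}$ changes $X$ on $\{\|t\|\le R\}$ by a process whose supremum has $L^l$ norm $\lesssim_le^{-R}$. For $R=L$, the change is deterministically $O(n^{-10})$.*

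*Proof.* Put $\ell=\|t-t'\|$. We have $|g_t-g_{t'}|\lesssim|B_t-B_{t'}|\lesssim\min(1,\ell/c_n)\lesssim\varepsilon^{-1/2}\varrho$. Integrating along $\beta_*$ gives $\int_{\|x\|\le C}|B_t-B_{t'}|\,dx\lesssim\delta\ell$. Hence
$$
\int_{\|x\|\le C}(B_t-B_{t'})^2\,dx\lesssim\delta\varrho^2. \tag{5}
$$
Since $n\delta^3=1$, these are the upper bounds in (a).

The difference $k_t-k_{t'}$ is affine in $A$, with slope $2(B_t-B_{t'})$. The variance of its truncation is therefore at least $4\mathbb E[\mathbb I_{\mathcal W_R}\mathrm{Var}(A\mid\mathbf f)(B_t-B_{t'})^2]$. Near the point in (B3), the density of $\mathbf f$ and $\mathrm{Var}(A\mid\mathbf f)$ are bounded below. By (B2), no nonzero element of $\mathbb T$ is orthogonal to all of $\Pi$. So this neighbourhood contains a ball of fixed radius, centred on $\Pi$, on which $x^\top(t-t')$ has one sign and magnitude $\gtrsim\ell$. Integrate over $s=r+x^\top t$, using monotonicity of $S_{c_n}$ and
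$$
\int_{|s|\le c_n+\ell'}\{S_{c_n}(s\pm\ell')-S_{c_n}(s)\}^2\,ds\gtrsim\min(\ell',\ell'^2/c_n),\qquad \ell'\asymp\ell .
$$
This range lies in $\mathcal W_R$, which completes (a).

Bernstein's inequality now gives $\mathbb P(|X(t)-X(t')|>Cs\varrho)\le2e^{-s}$ for $s\ge1$. Kolmogorov's continuity criterion, after rescaling, gives the first part of (b). A union bound over a net of polynomial mesh gives the second, since $X$ has a polynomially bounded Lipschitz constant. For (c), repeat the argument with $\|\nabla_tB_t\|\lesssim e^{-|r|/C}$, which holds when $|r|>R^2$ and $\|t\|\le R$. ∎

Since $d_n(t)\gtrsim\|t\|^2$ and $\Gamma(0)=0$, applying (b) on dyadic shells yields, for every $l$,
$$
\mathbb P(\|\tau_{nj}^R\|>s)\lesssim_ls^{-l},\qquad \sup_{\|\lambda\|\le1}\|\tau_{nj}(\lambda)\|\le L/2\quad\text{w.h.p.} \tag{6}
$$

### A.2 Stability and translation of the maximizer

For $\tau=\tau_{nj}^R(\lambda)$, define the set of near-maximizers and its radius by
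$$
\mathcal N_j^R(\lambda,\eta)=\{\|t\|\le R:\Gamma(t)\ge\Gamma(\tau)-\eta\varrho(t,\tau)-\eta^2\},\qquad \mathrm{rad}_j^R(\lambda,\eta)=\max_{t\in\mathcal N_j^R(\lambda,\eta)}\varrho(t,\tau).
$$
This set contains every maximizer of $\Gamma+\Delta$ whenever $|\Delta(t)-\Delta(t')|\le\eta\varrho(t,t')+\eta^2$ for all $t,t'$.

**Lemma 3.** *Uniformly in $\lambda$ and $\eta\in[\varepsilon^{3/2},1]$, we have $\mathbb E\,\mathrm{rad}_j^R(\lambda,\eta)\lesssim\eta\sqrt R$.*

*Proof.* Let $W=W_j^R$ be built from $n'\asymp n$ observations. Draw $n''=\lceil C_1\eta^2n\rceil$ more, where $C_1\ge1$. Let $W'$ be their centred sum, with the same weight per observation as in $W$. We bound $\mathsf g=\mathbb E\max(\Gamma+W')-\mathbb E\max\Gamma$ from both sides.

The lexicographically first maximizer $\tau'$ of $\Gamma+W'$ is symmetric in all $n'+n''$ observations. By exchangeability and Lemma 2(b),
$$
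\mathsf g\le\mathbb EW'(\tau')=\frac{n''}{n'+n''}\,\mathbb E(W+W')(\tau')\lesssim_{C_1}\eta^2\sqrt R .
$$

Now condition on the original sample. Choose a near-maximizer $t$ with $\varrho(t,\tau)=\mathrm{rad}$, and put $X=W'(t)-W'(\tau)$. By Lemma 2(a), $X$ is a centred sum with variance $\gtrsim C_1\eta^2\mathrm{rad}^2$ and summands $\lesssim\eta\,\mathrm{rad}$. Thus $\mathbb EX^4\lesssim(\mathbb EX^2)^2$, and Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\gtrsim\sqrt{C_1}\,\eta\,\mathrm{rad}$. Fix $C_1$ so that $\mathbb EX_+\ge2\eta\,\mathrm{rad}$. Comparing the points $t$ and $\tau$,
$$
\max(\Gamma+W')\ge\Gamma(\tau)+W'(\tau)+X_+-\eta\,\mathrm{rad}-\eta^2 .
$$
As $\mathbb EW'(\tau)=0$, we get $\mathsf g\ge\eta\,\mathbb E\,\mathrm{rad}-\eta^2$. The two bounds prove the lemma. ∎

From now on, $\eta_n=\varepsilon^{6/5}$.

**Lemma 4.** *For fixed $C$, uniformly over $\lambda\in\mathbb T$ with $\|\lambda\|\le\varepsilon L^C$,*
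$$
\mathbb EU_j(\tau_{nj}(\lambda))-\mathbb EU_j(\tau_{nj})\prec\eta_n .
$$

*Proof.* By Lemma 2(c), the truncation may be ignored.

*Step 1: the drift.* Choose $t_\lambda$ with $\nabla d_n(t_\lambda)=\lambda$, so that $t_\lambda\prec\varepsilon$. The third derivatives of $d_n$ are $O(\delta)$. Hence $d_n(t_\lambda+t)-d_n(t_\lambda)-\lambda^\top t-d_n(t)$ has gradient $\prec\varepsilon^2$ on $\{\|t\|\le L\}$.

*Step 2: moving the observations.* Let $\Psi x=x+\delta(x^\top t_\lambda)\beta_h/\|\beta_h\|^2$. Then
$$
(\Psi x)^\top(\beta_h+\delta t)-x^\top\{\beta_h+\delta(t_\lambda+t)\}\prec\varepsilon^5 .
$$
Since $h\ge\varepsilon^3$, the function $B_t(\Psi x)-B_{t_\lambda+t}(x)$ has supremum $\prec\varepsilon^2$ and $L^1(P)$ norm $\prec\varepsilon^5$. Let $X$ be $U_j$ or $W_j$, and let $X^\Psi$ be the corresponding centred process of the moved observations $(\Psi\mathbf f_i,Y_i)$. Bernstein's inequality and a net give, uniformly in $t$,
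$$
X(t_\lambda+t)-X(t_\lambda)-X^\Psi(t)\prec\delta^{-2}n^{-1/2}\varepsilon^{7/2}+\delta^{-2}n^{-1}\varepsilon^2\lesssim\varepsilon^{5/2}.
$$

*Step 3: restoring their law.* We have $\|\Psi-\mathbf I\|\prec\varepsilon^3$. By (B1), the density $p^\Psi$ of a moved observation satisfies $\sup_x\int|p^\Psi-p|\,dy\prec\varepsilon^3$. Couple each moved observation maximally with an observation of law $P$, and mark quantities computed from this new sample with a star. The unmatched parts have densities $(p^\Psi-p)_\pm$. By (5), increments of $X^\Psi-X^*$ have variance $\prec\varepsilon^3\varrho^2$ and summands $\lesssim\varepsilon^{3/2}\varrho$. They are therefore $\prec\varepsilon^{3/2}\varrho+n^{-1}$ uniformly.

The errors in the three steps are of smaller order than $\eta_n\varrho+\eta_n^2$. Together with (6), this gives $\tau_{nj}(\lambda)-t_\lambda\in\mathcal N_j^*(0,\eta_n)$ w.h.p. Consequently
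$$
U_j(\tau_{nj}(\lambda))-U_j(t_\lambda)-U_j^*(\tau_{nj}^*)\prec\mathrm{rad}_j^*(0,\eta_n)+\eta_n .
$$
Take expectations, using $\mathbb EU_j(t_\lambda)=0$ and Lemma 3. ∎

### A.3 Convergence of the coefficients

Put $\bar U_n^R=V^{-1}\sum_jU_j^R(\tau_{nj}^R)$ and $\bar J_n^R=V^{-1}\sum_jJ_j^R$.

**Lemma 5.** *The constants in (2) are well defined, and*
$$
b_n:=\mathbb E\bar U_n\to b,\qquad \kappa_n:=\mathbb E\bar U_n^2+2\mathbb E[\bar U_n\bar J_n]\to\kappa .
$$
*Moreover, the limiting functions satisfy $\int k_t\,d\omega=0$.*

*Proof.* *Step 1: weak convergence.* Substitute $x=u+(\theta+\delta r-u^\top\beta_h)\beta_*/(\beta_*^\top\beta_h)$ with $u\in\Pi$. The Jacobian is $\delta\{1+o(1)\}/\|\beta_*\|$. By dominated convergence, for fixed $R$ the covariances of $(U_j,W_j,J_j^R)_j$ converge to those of their white-noise counterparts. The summands tend to zero uniformly and Lemma 2(b) gives tightness, so the processes converge jointly on compact sets. Also $d_n(t)\to t^\top\mathbf Ht/2$ locally uniformly.

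A continuous Gaussian process with nondegenerate increments almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). The shell bound behind (6) gives existence and all moments of $\tau_j$. By the argmax theorem, $(\bar U_n,\bar J_n^R)$ converges in law to $(\bar U,\bar J^R)$. All moments converge, by (6) and Lemma 2(b). The same substitution gives
$$
\int k_t\,d\omega=\lim\delta^{-1}Pk_t=-\lim\{\delta d_n(t)+\delta^{-1}(Pe_t)^2\}=0.
$$

*Step 2: distant observations.* We claim that $\|\bar U_n-\bar U_n^R\|_2\lesssim R^{-2}$ for $R_0\le R\le L$. Take $\eta=R^{-l}$ for a large constant $l$. By (6) and Lemma 2(c), $\tau_{nj}\in\mathcal N_j^R(0,\eta)$ outside an event of probability $\lesssim R^{-l}$. By Lemma 3 and Markov's inequality, $\|\tau_{nj}-\tau_{nj}^R\|\le R^{-l/2}$ outside an event of probability $\lesssim R^{1-l/2}$. Lemma 2(b,c) and the Cauchy–Schwarz inequality give the claim.

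Let $R'=\min(2R,L)$. The variable $\bar U_n^R$ depends only on the observations in $\mathcal W_R$. Their proportion in the sample differs from $P(\mathcal W_R)$ by $\prec\delta^2$, and $P(\mathcal W_{R'})\prec\delta$. Given these observations, the mean of $\bar J_n^{R'}-\bar J_n^R$ is therefore $\prec\delta$. Since $\|\bar J_n^{R'}-\bar J_n^R\|_2\lesssim R$, we obtain
$$
\big|\mathbb E[\bar U_n(\bar J_n^{R'}-\bar J_n^R)]\big|\lesssim R^{-1}+\delta L^C .
$$
Summing over dyadic radii gives $|\mathbb E[\bar U_n(\bar J_n-\bar J_n^R)]|\lesssim R^{-1}+o(1)$. With Step 1, this shows that $\lim_n\mathbb E[\bar U_n\bar J_n]$ and $\lim_R\mathbb E[\bar U\bar J^R]$ exist and agree. ∎

### A.4 Proof of Theorem 1

*Step 1: the fitted weights.* Put $\hat t_j=(\hat\beta_j-\beta_h)/\delta$, $Z_j=\sqrt nP_jD_0$ and $Z_{(j)}=\sqrt nP_{(j)}D_0$. Let $\ell_n(t)=Pe_t/\delta$ and $X(t)=\delta^{-2}(P_{(j)}-P)e_t$. The decrease of the training variance from $\beta_h$ to $\beta_h+\delta t$, divided by $\delta^2$, is exactly
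$$
\delta^{-2}(P_{(j)}-P)k_t-d_n(t)+2\varepsilon Z_{(j)}\ell_n(t)+\{2n^{-1/2}Z_{(j)}+2\delta\ell_n(t)+\delta^2X(t)\}X(t). \tag{7}
$$
By Hoeffding's inequality and a net, the labelled sample variances differ from $Q_h$ by $\prec n^{-1/2}$ uniformly on $\mathcal B$. So w.h.p. $\hat\beta_j$ lies in the ball of Lemma 2. The factor in braces is bounded, and (7) is nonnegative at $\hat t_j$. Hence $\|\hat t_j\|^2\lesssim L\|\hat t_j\|^{1/2}+\varepsilon L\|\hat t_j\|+1$, and $\|\hat t_j\|\le L/2$ w.h.p.

The Hessian of $\ell_n$ is $O(\delta)$. On $\{\|t\|\le L\}$, therefore, $\hat t_j$ maximizes
$$
W_j(t)-d_n(t)+\hat\lambda_j^\top t+\Delta_j(t),\qquad \hat\lambda_j=2\varepsilon Z_{(j)}\nabla\ell_n(0), \tag{8}
$$
where $\Delta_j(t)-\Delta_j(t')\prec\varepsilon^2\varrho(t,t')+n^{-1}$ uniformly. With $\hat U=V^{-1}\sum_jU_j(\hat t_j)$ and $\bar B=V^{-1}\sum_jB_{\hat t_j}$, we also have, w.h.p.,
$$
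\sqrt n\,\hat m(\theta)=\varepsilon\mu_n+V^{-1}\sum_jZ_j+\varepsilon\hat U+\sqrt n(\tilde P-P)\bar B+O(n^{-10}). \tag{9}
$$

*Step 2: Gaussian coupling away from the boundary.* Let $\mathcal G$ record which labelled observations fall in $\mathcal W=\mathcal W_L$, and their values. Given $\mathcal G$, the others are independent with law $P(\cdot\mid\mathcal W^c)$. Their number in each fold differs from its mean by $\prec n^{1/3}$, and $P(D_0\mid\mathcal W^c)\prec\delta$.

We use the following case of Bobkov (2018, Theorem 1.1). The standardized sum of $n'$ i.i.d. uniformly bounded variables, with variance bounded below, is within $C_l/\sqrt{n'}$ of $N(0,1)$ in the Wasserstein distance of any order $l\ge1$. Take $l=100$ and apply this conditionally, first to each fold given $\mathcal G$, and then to the unlabelled sample given everything else. The variances are bounded below by (B3), w.h.p. This produces independent standard normal variables $\zeta=(\zeta_0,\dots,\zeta_V)$, independent of $\mathcal G$, such that w.h.p.
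$$
Z_j=\varepsilon J_j+\sqrt V\,\sigma'\zeta_j+O(n^{-2/5}),\qquad \sqrt n(\tilde P-P)\bar B=\sqrt{\nu\hat v}\,\zeta_0+O(n^{-2/5}). \tag{10}
$$
Here $\nu=n/N$ and
$$
\sigma'^2=P(\mathcal W^c)\,\mathrm{Var}(D_0\mid\mathcal W^c)=Q_h(\beta_h)-\delta\,\mathbb E\bar J_n^2+O(\delta^2L^4).
$$
Further, $\hat v=v(\hat t_1,\dots,\hat t_V)$, where $v(t_1,\dots,t_V)=\mathrm{Var}(V^{-1}\sum_jB_{t_j})$ has Lipschitz constant $O(\delta)$.

*Step 3: freezing the tilt.* Let $v_0=v(0,\dots,0)$, $\sigma_n^2=Q_h(\beta_h)+\nu v_0$ and $s_n^2=\sigma'^2+\nu v_0$. Define the standard normal variable
$$
G=\Big(\sigma'V^{-1/2}\sum_{j\ge1}\zeta_j+\sqrt{\nu v_0}\,\zeta_0\Big)\Big/s_n ,
$$
and write $\zeta=G\mathbf n+\zeta^\perp$, where $\mathbf n$ is the corresponding unit vector. Then $G$, $\zeta^\perp$ and $\mathcal G$ are independent.

We have $\hat Q+\nu\tilde Q-Q_h(\beta_h)-\nu\hat v\prec n^{-1/2}$. This remains true without $\nu\tilde Q$ when $N\ge n^{3/2}$. W.h.p., $T_n(\theta)\le x$ is equivalent to $\Theta:=\sqrt n\,\hat m(\theta)-x(\hat Q+\nu\tilde Q)^{1/2}\le0$. Insert (9) and (10), and expand both square roots in $\hat v-v_0\prec\delta$:
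$$
\Theta=s_nG-x\sigma_n+\varepsilon(\mu_n+\bar J_n+\hat U)+\frac{\hat v-v_0}2\Big\{\nu\Big(\frac G{s_n}-\frac x{\sigma_n}\Big)+\sqrt{\frac\nu{v_0}}\,\zeta_0^\perp\Big\}+O(n^{-2/5}). \tag{11}
$$
Let $\lambda_j^x$ be obtained from $\hat\lambda_j$ by replacing each $Z_i$ with $\sqrt V\sigma'(x\mathbf n+\zeta^\perp)_i$. It depends only on $\zeta^\perp$, and $\lambda_j^x\prec\varepsilon$. Define $U^x,v^x$ like $\hat U,\hat v$, with $\tau_{nj}(\lambda_j^x)$ in place of $\hat t_j$. For a large constant $C_2$, put
$$
\Xi=\varepsilon(\mu_n+\bar J_n+U^x)+\tfrac12\sqrt{\nu/v_0}\,(v^x-v_0)\zeta_0^\perp,\qquad \mathsf E=\varepsilon L^{C_2}\sum_j\mathrm{rad}_j(\lambda_j^x,\eta_n)+C_2n^{-2/5}.
$$
Both are independent of $G$ and are $\prec\varepsilon$. We claim that, w.h.p.,
$$
s_nG\le x\sigma_n-\Xi-\mathsf E\ \Longrightarrow\ \Theta<0,\qquad \Theta\le0\ \Longrightarrow\ s_nG\le x\sigma_n-\Xi+\mathsf E. \tag{12}
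$$
If $|G-x|>\varepsilon L^{C_3}$ with $C_3$ large, the sign of $G-x$ decides all four inequalities. Otherwise (10) gives $\hat\lambda_j-\lambda_j^x\prec\varepsilon^2$, so (8) gives $\hat t_j\in\mathcal N_j(\lambda_j^x,\eta_n)$. Then (11) and Lemma 2(b) imply (12).

*Step 4: expansion.* By Lemma 3, applied given $\zeta^\perp$, we have $\mathbb E\mathsf E=o(\delta)$. Integrating out $G$ in (12) gives
$$
\mathbb P(T_n(\theta)\le x)=\mathbb E\,\Phi\{(x\sigma_n-\Xi)/s_n\}+o(\delta),
$$
and the same holds with strict inequality. By Taylor's theorem, the right side equals
$$
\Phi(x)-\phi(x)\Big\{\frac{\mathbb E\Xi}{\sigma_n}+\frac{x(\mathbb E\Xi^2-\delta\,\mathbb E\bar J_n^2)}{2\sigma_n^2}\Big\}+o(\delta).
$$

W.h.p. $\tau_{nj}(\lambda_j^x)\in\mathcal N_j(0,\varepsilon L^C)$ for some $C$. Lemma 3 therefore gives $\mathbb E|U^x-\bar U_n|\prec\varepsilon$ and $\mathbb E|v^x-v(\tau_{n1},\dots,\tau_{nV})|\prec\varepsilon\delta$. The variable $v(\tau_{n1},\dots,\tau_{nV})$ is independent of $\zeta_0^\perp$, so the last term of $\Xi$ has mean $o(\delta)$. Lemma 4, applied given $\zeta^\perp$, gives the sharper estimate $\mathbb EU^x=b_n+o(\varepsilon)$. Since $\mathbb E\bar J_n=0$,
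$$
\mathbb E\Xi=\varepsilon(\mu_n+b_n)+o(\delta),\qquad \mathbb E\Xi^2-\delta\,\mathbb E\bar J_n^2=\delta(\mu_n^2+2\mu_nb_n+\kappa_n)+o(\delta).
$$
As $\sigma_n/\sigma_+\to1$, Lemmas 1 and 5 give (3) with $\bar b_n=(\mu_n+b_n)\sigma_+/\sigma_n$. Subtracting the expansions at $z$ and $-z$ gives (4). ∎

### A.5 Proof of Theorem 2

We return to the limiting objects of Section 2.2. When $c=0$, we have $D_t+D_0=-w$ wherever $e_t\ne0$. Hence
$$
k_t=we_t,\qquad e_tD_0=-\tfrac12(we_t+e_t^2),\qquad \int w^l(e_t-e_{t'})^2\,d\omega=\psi_l(t-t'). \tag{13}
$$

*Step 1: reduction to Brownian motion.* Identify $tv$ with $t\in\mathbb R$. Write $\psi_l=\psi_l(v)$, $\rho=\psi_1/\psi_2$, $d(t)=t^2v^\top\mathbf Hv/2$ and $\tau=\tau_1$. By (13), $U(t)=\xi_1(e_t)$ and $W(t)=\xi_1(k_t)$ form a two-sided planar Brownian motion. We can write $U=\rho W+U^\perp$, where $U^\perp$ is independent of $W$ and has variance rate $\psi_0-\rho\psi_1$. Since $\tau$ depends only on $W$, we get $b=\rho\,\mathbb EW(\tau)$.

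The integral $\int w^2e_t\,d\omega$ equals $\ell t$ for a constant $\ell$. By (13) and Lemma 5, for $|t|\le R$,
$$
\mathrm{Cov}(U(t),\bar J^R)=-\tfrac12\psi_0|t|,\qquad \mathrm{Cov}(W(t),\bar J^R)=-\tfrac12(\psi_1|t|+\ell t).
$$
Both covariances are Lipschitz on $\mathbb R$, uniformly in $R$, and $\mathbb E\tau=0$ by symmetry. Conditioning on $W$,
$$
\mathbb EU^\perp(\tau)^2=(\psi_0-\rho\psi_1)\mathbb E|\tau|=-2\lim_R\mathbb E[U^\perp(\tau)\bar J^R].
$$
The contributions of $U^\perp$ to $\kappa$ cancel, leaving
$$
\kappa=\rho^2\,\mathbb EW(\tau)^2+2\rho\lim_R\mathbb E[W(\tau)\bar J^R]. \tag{14}
$$

*Step 2: a scaling identity.* Put $J=\bar J^R$ and $F(t)=\mathrm{Cov}(W(t),J)$. Under the measure $\mathbb P_s$ with density $\exp(sJ-s^2\mathbb EJ^2/2)$, the process $W$ acquires the drift $sF$. By Brownian scaling, $\mathbb E\max_t\{\sqrt\gamma\,W(t)+sF(\gamma t)-\gamma^2d(t)\}$ does not depend on $\gamma>0$. Differentiate at $\gamma=1$. This is legitimate because the maximizer is unique, has all moments, and has a density. We obtain
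$$
\mathbb E_s\big[\tfrac12W(\tau)-2d(\tau)-\tfrac s2F(\tau)+s\tau F'(\tau)\big]=0 .
$$
At $s=0$ this is the known relation $\mathbb EW(\tau)=4\mathbb Ed(\tau)$ (Groeneboom, 2011; Janson, 2012). Differentiating in $s$ at zero gives
$$
\mathbb E\big[J\{\tfrac12W(\tau)-2d(\tau)\}\big]=\mathbb E\big[\tfrac12F(\tau)-\tau F'(\tau)\big].
$$
Gaussian integration by parts, applied to the maximum, gives $\mathbb E[J\{W(\tau)-d(\tau)\}]=\mathbb EF(\tau)$. Eliminating $\mathbb E[Jd(\tau)]$,
$$
\mathbb E[JW(\tau)]=\mathbb E\big[F(\tau)+\tfrac23\tau F'(\tau)\big]\longrightarrow-\tfrac56\psi_1\mathbb E|\tau|\qquad(R\to\infty).
$$

*Step 3: constants.* With $\gamma_0=\{4\psi_2/(v^\top\mathbf Hv)^2\}^{1/3}$, the pair $(\tau,W(\tau))$ has the law of $(\gamma_0\tau_0,\sqrt{\psi_2\gamma_0}\,\mathbb B(\tau_0))$. Also $\rho\sqrt{\psi_2\gamma_0}=\Lambda$. Substituting in $b=\rho\,\mathbb EW(\tau)$ and (14) gives both formulas. By Jensen's inequality,
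$$
\kappa_0\ge16(\mathbb E\tau_0^2)^2-\tfrac53(\mathbb E\tau_0^2)^{1/2}>1.111-0.856>\tfrac14 .\qquad∎
$$

### A.6 Proof of Theorem 3

*Step 1: only terms between folds remain.* In both schemes $\tau_j$ is independent of $\xi_j$, so $b=0$. For $i\ne j$, conditioning on all noises but $\xi_j$ shows that $\xi_j(e_{\tau_j})$ is uncorrelated with the $i$th term of $\bar J^R$. The diagonal terms of $\kappa$ vanish because $\int(e_t^2+2e_tD_0)\,d\omega=-\int k_t\,d\omega=0$. Therefore
$$
\kappa=V^{-1}\sum_{i\ne j}\mathbb E[\xi_i(e_{\tau_i})\xi_j(e_{\tau_j})]. \tag{15}
$$
In the cyclic scheme every pair has the form $\{j,j+1\}$, and neither $\tau_j$ nor $\tau_{j+1}$ depends on $\xi_j$. Each term of (15) is thus zero. Independence also gives $b_n=0$, and $\mu_n=O(\delta)$ when $h=n^{-1/2}$. This proves (ii).

*Step 2: a trace formula.* Now take the cross-fitted scheme with $c=0$. Put $s=\sqrt V/(V-1)$ and
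$$
\Gamma(t)=s\sum_{i\ge3}\xi_i(k_t)-\tfrac12t^\top\mathbf Ht .
$$
For a white noise $\xi$, let $\tau(\xi)$ and $M(\xi)$ be the maximizer and maximum of $\Gamma(t)+s\xi(k_t)$. Then $\tau_1=\tau(\xi_2)$ and $\tau_2=\tau(\xi_1)$. In the rest of this step and in Step 3, we condition on $\Gamma$.

For a square-integrable $L^2(\omega)$-valued function $g(\xi)$, define $\mathcal A_g\varphi=\mathbb E[\xi(\varphi)g(\xi)]$. Bessel's inequality gives
$$
\|\mathcal A_g\|_{\rm HS}^2\le\mathbb E\|g\|^2. \tag{16}
$$
Write $\mathcal A=\mathcal A_g$ for $g=k_{\tau(\xi)}$. Let $\mathcal M$ be multiplication by $1/w$, read as zero where $w=0$. The noise on $\{w=0\}$ does not affect the maximizers and can be integrated out, so $e_t$ may be replaced by $\mathcal Mk_t$ in (15). Expand $\xi_1,\xi_2$ in an orthonormal basis $(\varphi_i)$. Independence gives
$$
\mathbb E[\xi_1(e_{\tau_1})\xi_2(e_{\tau_2})\mid\Gamma]=\sum_{i,l}\langle\varphi_i,\mathcal{MA}\varphi_l\rangle\langle\varphi_l,\mathcal{MA}\varphi_i\rangle=\mathrm{tr}\{(\mathcal{MA})^2\}.
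$$
Averaging over $\Gamma$,
$$
\kappa_V=(V-1)\,\mathbb E\,\mathrm{tr}\{(\mathcal{MA})^2\}. \tag{17}
$$

*Step 3: positivity.* Let $\mathcal H$ be the closed span of the $k_t$. The operator $\mathcal A$ vanishes on $\mathcal H^\perp$. The derivative of $M$ in direction $\varphi$ is $s\langle\varphi,k_\tau\rangle$, so Gaussian integration by parts gives
$$
s\langle\varphi,\mathcal A\varphi'\rangle=\mathbb E\big[\{\xi(\varphi)\xi(\varphi')-\langle\varphi,\varphi'\rangle\}M\big].
$$
Thus $\mathcal A$ is symmetric. For a unit vector $\varphi\in\mathcal H$, fix the noise orthogonal to $\varphi$. As a function of $\xi(\varphi)$, the maximum $M$ is a supremum of affine functions with at least two different slopes. Its derivative is nondecreasing and nonconstant, and so is positively correlated with $\xi(\varphi)$. Hence $\langle\varphi,\mathcal A\varphi\rangle>0$.

It follows that $\mathcal H$ has an orthonormal basis of eigenvectors $\varphi_i$ with eigenvalues $\alpha_i>0$, and
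$$
\mathrm{tr}\{(\mathcal{MA})^2\}=\sum_{i,l}\alpha_i\alpha_l\langle\varphi_i,\mathcal M\varphi_l\rangle^2\ge0 .
$$
Equality holds exactly when $\langle k_t,\mathcal Mk_{t'}\rangle=0$ for all $t,t'$. By (13), this inner product is $\frac12\{\psi_1(t)+\psi_1(t')-\psi_1(t-t')\}$. So $\kappa_V=0$ if $\psi_1\equiv0$, and $\kappa_V>0$ otherwise. It remains to prove the lower bound for large $V$.

*Step 4: the contribution of a near tie.* Fix $t_1$ with $\psi_1(t_1)\ne0$, and let $g_*(\xi)=k_{t_1}\mathbb I\{\xi(k_{t_1})>0\}$. Then
$$
\mathcal A_{g_*}=\frac{k_{t_1}\otimes k_{t_1}}{\sqrt{2\pi}\,\|k_{t_1}\|},\qquad \mathrm{tr}\{(\mathcal{MA}_{g_*})^2\}=\frac{\psi_1(t_1)^2}{2\pi\psi_2(t_1)}>0 .
$$
By (16), there is $\epsilon_0>0$ such that $\mathrm{tr}\{(\mathcal{MA})^2\}$ exceeds half this value whenever
$$
\mathbb E\big[\|k_{\tau(\xi)}-g_*(\xi)\|^2\mid\Gamma\big]\le\epsilon_0. \tag{18}
$$
Let $O_0,O_1$ be disjoint closed balls of radius $\epsilon$ about $0$ and $t_1$. Put $\Delta=\max_{O_1}\Gamma-\max_{O_0}\Gamma$, and consider the event
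$$
\mathcal E=\Big\{|\Delta|\le\epsilon s,\quad \Gamma(t)\le\Gamma(0)-1-\tfrac14t^\top\mathbf Ht\ \text{ for all }t\notin O_0\cup O_1\Big\}.
$$
Uniformly on $\mathcal E$, as $s\to0$, the point $\tau(\xi)$ has bounded second moment and lies in $O_0\cup O_1$ with probability tending to one. The ball containing it is determined by the sign of $\xi(k_{t_1})$, unless $|\xi(k_{t_1})|$ is at most $\epsilon$ plus the oscillations of $t\mapsto\xi(k_t)$ on the two balls. That exception has vanishing probability as $\epsilon\to0$. Since $\|k_t-k_{t'}\|^2\lesssim\|t-t'\|$, we can fix $\epsilon$ so that $\mathcal E$ implies (18) for all large $V$.

*Step 5: near ties have probability $\gtrsim s$.* Let $O\subset\Pi$ be a bounded relatively open set on which $p_0,p_1$ are bounded below. Define
$$
\mathcal K(t)=|O|^{-1}\int_O\big(1-|u^\top t|/\epsilon'\big)_+\,du .
$$
Then $0\le\mathcal K\le1=\mathcal K(0)$. For $t\neq0$ in $\mathbb T$, the set $\{u\in\Pi:u^\top t=0\}$ is null. By compactness of the sphere, a small $\epsilon'$ makes $\mathcal K(t)\le1/10$ for $\|t\|\ge\epsilon$.

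For any profile $g$, we have $\int g(u,r)e_t\,dr=\int_{-u^\top t}^0g(u,r)\,dr$. So, up to additive constants, $\mathcal K(t)$ and $\mathcal K(t-t_1)$ have the form $\langle\varphi,k_t\rangle$. Here $\varphi$ is proportional to $w\,g\,\mathbb I_O/\sum_aw_a^2p_a(u)$, with $g$ the derivative of the relevant tent function. The two vectors $\varphi$ are linearly independent. Projecting the noise onto their span gives, up to an additive constant,
$$
\Gamma(t)=z_0\mathcal K(t)+z_1\mathcal K(t-t_1)+\Gamma^\perp(t),
$$
where $(z_0,z_1)$ is a nondegenerate Gaussian vector independent of $\Gamma^\perp$. Since $s\sqrt{V-2}\to1$, the following bounds are uniform in large $V$.

For some $C_4$, with probability at least $1/2$, we have $|\Gamma^\perp|\le C_4$ on $O_0\cup O_1$ and $\Gamma^\perp(t)\le C_4-t^\top\mathbf Ht/4$ everywhere. On this event, take $C_5$ large and let $z_0\in[C_5,C_5+1]$ and $z_1\in[C_5/2,2C_5]$. Outside $O_0\cup O_1$ the two bumps contribute at most $(3C_5+1)/10$, so the second condition of $\mathcal E$ holds.

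Moreover, $\Delta$ is $1$-Lipschitz in $z_1$, negative at $z_1=C_5/2$, and positive at $z_1=2C_5$. Hence $|\Delta|\le\epsilon s$ on a set of $z_1$ of length at least $\epsilon s$. The density of $(z_0,z_1)$ is bounded below on this rectangle, so $\mathbb P(\mathcal E)\gtrsim s$.

By Step 3, the trace in (17) is also nonnegative off $\mathcal E$. Therefore $\kappa_V\gtrsim(V-1)s=\sqrt V$. ∎
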